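# Exact AoI Minimization in Resource-Constrained Multi-Source Relaying Systems Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a status update system in which many sources reach a destination through a transmitter and a full-duplex relay, under a budget on the average number of transmissions. We prove that, for every fixed positive rational budget, it is PSPACE-hard to decide whether the minimum weighted sum average age of information (AoI) is at most a given number. This holds even if the links are error-free, fresh packets are always available, and the weights differ by at most a polynomial factor. When the AoI values are bounded, this deterministic case is PSPACE-complete. The basic one-hop problem, with fresh packets always available, one error-free channel, no budget, and unbounded AoI, is also PSPACE-complete. The proof chooses weights that leave each source one or two optimal inter-delivery times, and uses this single slot of freedom to simulate a computation. The results concern the exact optimum and do not rule out approximation algorithms.

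## I. Introduction

The age of information (AoI) of a source is the time since the generation of its newest packet at the destination. When several sources share a link, a scheduler must decide which one to refresh. A relay adds a second decision, and a power limit adds a constraint that couples all time slots.

Zakeri, Moltafet, Leinonen, and Codreanu [1] formulated this problem as a constrained Markov decision process (CMDP). With $I$ sources and AoI values bounded by $N$, one iteration of their algorithm costs $\mathcal O(I^2N^{6I})$ operations. They therefore also proposed a drift-plus-penalty heuristic and a learning policy. Much of the AoI literature takes the same route.

A large state space does not show that a problem is hard. Here each source is a counter that is reset on delivery, its cost is linear, and its relaxed single-source problem has a closed-form solution. With error-free links and fresh packets, a source is described by one number, its weight. One might hope that this structure allows an efficient exact algorithm, or at least a short description of an optimal timetable.

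In this paper, we show that neither exists, under standard complexity assumptions. Pricing the transmissions decouples the sources and gives a lower bound. For suitable weights, the bound is attained only if each source is served at gaps from a set $\{a\}$ or $\{a,a+1\}$. Sources of the first kind build a rigid pattern of chambers and gates in the time axis. Sources of the second kind drift through this pattern and store information in their positions.

### A. Contributions

- We prove that exact AoI minimization in the system of [1] is PSPACE-hard for every fixed positive rational budget. Error-free links, always-fresh packets, and polynomially related weights suffice.
- We prove that this deterministic case is PSPACE-complete when the AoI is bounded. Hardness extends to unreliable links and random arrivals when the probabilities are part of the input; our instances make them exponentially close to one.
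- We prove that weighted AoI minimization over one error-free channel with always-fresh packets, also known as maintenance scheduling, is PSPACE-complete.
- We show that optimal periodic timetables cannot always be described by polynomial-size circuits, unless $\mathrm{PSPACE}=\Sigma_2^p$.

### B. Related Works

One-hop scheduling policies were developed in [2], [3]. For relaying, [4] treats one source under a resource constraint, and [5] solves the error-free case with equal weights. Multi-hop policies appear in [6].

Earlier hardness results use richer inputs. Restless bandits are PSPACE-hard [7], but that proof designs the dynamics of the arms, which are fixed in our problem. The NP-hardness result of [8] concerns finitely many packets and relies on interference constraints. The PSPACE-complete routing problem of [9] has a matrix of travel times.

The closest works are on periodic scheduling. Anily, Glass, and Hassin [10] studied maintenance scheduling and proved that a cyclic optimum exists. Bar-Noy, Bhatia, Naor, and Schieber [11] proved NP-hardness for a generalization with service costs. We borrow two ideas from [11]: a convex lower bound is tight only for regular schedules, and prime factors of the periods control collisions. Kleinberg and Mishra [12] proved NP-hardness of the related pinwheel problem. An approximation scheme for data broadcast is given in [13].

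If every source has an exact period, a schedule is specified by its offsets, so such reductions stay within NP. Our reduction goes further by using ties between two gaps. To the best of our knowledge, no hardness beyond NP was known for the AoI problems considered here. We reduce from a word reconfiguration problem of Wrochna [14].

### C. Organization

Section II gives the model and the main theorem. Section III relates AoI minimization to two-gap scheduling. Section IV constructs the hard instances, and Section V shows that the construction is correct. Section VI completes the complexity analysis, and Section VII concludes.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. In each slot, a packet of source $i\in\{1,\dots,I\}$ arrives at the transmitter with probability $\mu_i$. The transmitter sends source $\alpha[t]$ and the relay sends source $\beta[t]$, where the value $0$ means idling. The two links succeed with probabilities $p_1$ and $p_2$. All these random events are independent.

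The AoI values at the transmitter, relay, and destination satisfy $0\le\theta_i\le\psi_i\le\delta_i\le N$ and evolve as

$$
\begin{aligned}
\theta_i[t+1]&=\begin{cases}0,&\text{if a packet of } i \text{ arrives in slot } t+1,\\ \min(\theta_i[t]+1,N),&\text{otherwise,}\end{cases}\\
\psi_i[t+1]&=\begin{cases}\min(\theta_i[t]+1,N),&\text{if }\alpha[t]=i\text{ and link 1 succeeds},\\ \min(\psi_i[t]+1,N),&\text{otherwise,}\end{cases}\\
\del_i[t+1]&=\begin{cases}\min(\psi_i[t]+1,N),&\text{if }\beta[t]=i\text{ and link 2 succeeds},\\ \min(\delta_i[t]+1,N),&\text{otherwise.}\end{cases}
\end{aligned}
$$

We also allow $N=\infty$. An instance is *deterministic* if $p_1=p_2=1$ and all $\mu_i=1$.

### B. Problem Formulation

For weights $w_i>0$, let

$$
\overline\delta=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i w_i\,\mathbb E\{\delta_i[t]\},\qquad
\overline K=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{\mathbb 1_{\{\alpha[t]\ne0\}}+\mathbb 1_{\{\beta[t]\ne0\}}\}.
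$$

Let $J^*$ be the infimum of $\overline\delta$ over all causal, possibly randomized, policies with $\overline K\le\Gamma_{\max}$. Budgets $\Gamma_{\max}\ge2$ impose no restriction.

The problem $\mathrm{AOI}(\Gamma_{\max})$ asks whether $J^*\le J_0$. Its input is $N$ and the rational numbers $w_i,\mu_i,p_1,p_2,J_0$, written in binary. Every source is listed separately.

**Theorem 1.** *Fix a rational $\Gamma_{\max}\in(0,2]$.*

1. *$\mathrm{AOI}(\Gamma_{\max})$ is PSPACE-hard on deterministic instances in which every $1/w_i$ is an integer bounded by a polynomial in $I$. This holds both for $N=\infty$ and for $N$ bounded by a polynomial in $I$.*
2. *It is PSPACE-hard on instances with finite $N$ and $p_1,p_2,\mu_i\in(0,1)$.*
3. *It is PSPACE-complete on deterministic instances with finite $N$. If $\Gamma_{\max}=2$, it is also PSPACE-complete on deterministic instances with $N=\infty$.*

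## III. Lagrangian Bound and Two-Gap Scheduling

**Definition 1.** A *task* is a pair of positive integers $(a,b)$ with $b\in\{a,a+1\}$. It is *rigid*, with gap $a$, if $b=a$. A *valid schedule* assigns to the tasks pairwise disjoint subsets of $\mathbb Z$, each unbounded in both directions. Consecutive slots of a task $(a,b)$ must differ by $a$ or $b$. The *load* is the density of the occupied slots.

Given tasks $(a_i,b_i)$, $i=1,\dots,I$, define

$$
w_i=\frac1{a_ib_i},\qquad G=\max_i b_i,\qquad J_{\rm LB}=\sum_i\frac{a_i+b_i+3}{2a_ib_i}-\frac{\Gamma_{\max}}4,\qquad \varepsilon=\frac1{8G^{I+3}}. \tag{1}
$$

Here $J_{\rm LB}$ is the Lagrangian bound obtained by charging $1/4$ per transmission and ignoring collisions.

**Theorem 2.** *Use the weights in (1), and let $G+2\le N\le\infty$.*

1. *Suppose that a valid schedule with load $\Gamma_{\max}/2$ exists. Then $J^*=J_{\rm LB}$ in the deterministic case. If $N<\infty$ and $p_1,p_2,\mu_i\ge1-\eta$, then $J^*\le J_{\rm LB}+3\eta NI$.*
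2. *If no valid schedule exists, then $J^*\ge J_{\rm LB}+\varepsilon$ for all $p_1,p_2,\mu_i$.*

*Proof.* See Appendix A. ∎

For a finite alphabet $\Sigma$ and $H\subseteq\Sigma\times\Sigma$, an *$H$-word* is a word in which every pair of consecutive letters belongs to $H$. Two $H$-words of equal length are *connected* if one can be turned into the other by changing one letter at a time, through $H$-words only.

Wrochna [14] proved that there is a fixed pair $(\Sigma,H)$ for which deciding whether two given $H$-words are connected is PSPACE-complete. We fix this pair.

**Theorem 3.** *Fix a rational $\gamma\in(0,1]$. Given $H$-words $\mathbf s,\mathbf s'$ of length $n$, one can compute in polynomial time a list of at least $n$ tasks, with gaps polynomial in $n$, such that:*

1. *if the words are connected, there is a valid schedule with load $\gamma$;*
2. *otherwise, there is no valid schedule.*

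The next two sections prove Theorem 3. There, "constant" means bounded in terms of $\Sigma$ and $\gamma$ only, and "polynomial" means polynomial in $n$.

## IV. Construction of the Hard Instances

The list has two parts. *Core tasks* make scheduling impossible when the words are not connected. *Padding tasks* bring the load to exactly $\gamma$ when they are connected.

### A. A Line of Variables

Let $M=|\Sigma|^n+2n$ and $r=\lceil\log_2(2M+1)\rceil=\mathcal O(n)$. Arrange variables in the order

$$Z_1,\dots,Z_r,\ X_1,\dots,X_n,\ Z'_r,\dots,Z'_1 .$$

Each $X_j$ takes a value in $\Sigma\cup\{\mathsf A,\mathsf B\}$, where $\mathsf A$ stands for the letter $s_j$ and $\mathsf B$ for $s'_j$. Each $Z_j$ and $Z'_j$ takes a value in $\{0,1,2\}$, except that $Z_1,Z'_1\in\{0,2\}$. The following pairs of neighboring values are *forbidden*:

- values of $X_j,X_{j+1}$ whose letters form a pair outside $H$;
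- $X_j=\mathsf A$ with $X_{j+1}\ne\mathsf A$, and $X_j\ne\mathsf B$ with $X_{j+1}=\mathsf B$;
- $Z_j=2$ with $Z_{j+1}=1$, and $Z'_j=2$ with $Z'_{j+1}=1$;
- $Z_r=2$ with $X_1\ne\mathsf A$, and $Z'_r=2$ with $X_n\ne\mathsf B$.

A *solution* is an assignment without a forbidden pair. Every solution spells an $H$-word. If all $Z_j$ are nonzero, they all equal $2$, so the word is $\mathbf s$. Likewise, if all $Z'_j$ are nonzero, the word is $\mathbf s'$.

### B. Rows, Frames, and Walkers

Let $q$ be an odd prime, chosen below. Write each slot $t$ uniquely as

$$2t=y+qf,\qquad 0\le y<q .$$

We call $(y,f)$ a *cell*, $y$ its *row*, and $f$ its *frame*. The cells are the pairs with $y\equiv f\pmod 2$. Each row is a residue class of slots modulo $q$.

A rigid task with gap $q\ell$ stays in one row. If $\ell$ is odd, it occupies exactly the cells of that row whose frames lie in one class modulo $\ell$. By the Chinese remainder theorem (CRT), two such tasks with coprime values of $\ell$ cannot share a row.

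A *walker* with odd *stride* $L$ is the task $\big(\frac{qL-1}2,\frac{qL+1}2\big)$. If row $0$ is unavailable, its steps are exactly

$$(y,f)\ \longrightarrow\ (y\pm1,\ f+L). \tag{2}$$

Thus it is *present* in one class of frames modulo $L$, and it moves to an adjacent row at each visit.

### C. Absorbers

When a walker changes its position, other tasks must yield the new cell and fill the old one. The following gadget does this.

Let $D\ge1$, let $d=2D$, and let $\nu>2d$ be prime. Let $P>d$ satisfy

$$P\equiv d\pmod\nu,\qquad P\equiv1\pmod 3, \tag{3}$$

and put $g=(P-d)/\nu$ and $g'=(P-1)/3$. Let $\mathcal E_\nu$ consist of the integer triples $(j,\kappa,i)$ with $-d\le j<\nu-d$, $j\ne0$, and one of

$$\kappa=0,\ 0\le i\le d;\qquad \kappa=-1,\ 0\le i<d;\qquad \kappa=1,\ 0<i\le d .$$

An *absorber* consists of one *carrier* task $(g,g+1)$ and $(\nu-1)d$ *helper* tasks $(g',g'+1)$.

**Lemma 1.** *Fix a class of slots modulo $P$. For each $t$ in it, choose any integer $e_t\in[-D,D]$. The absorber can be run with permitted gaps so that its visits, counted with multiplicity, are the slots $t+e_t$ and the fixed slots*

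$$t-D+jg+\kappa g'+i,\qquad (j,\kappa,i)\in\mathcal E_\nu. \tag{4}$$

*Proof.* For $-d\le j<\nu-d$, the carrier visits $t-D+jg+c_j$, where $c_j$ is the point of $[0,d]$ nearest to $D+e_t+j$. The sequence $c_j$ goes from $0$ to $d$ in steps of $0$ or $1$. Since $P=\nu g+d$, the gap into the next period is $g$. The visit with $j=0$ is at $t+e_t$.

Index the helpers by $j\ne0$ and $0\le i<d$, and put $x=t-D+jg+i$. Helper $(j,i)$ first visits $x-g'$. It then visits $x$ if $i<c_j$, and $x+1$ otherwise. Finally it visits $x+g'+1$. All its gaps are $g'$ or $g'+1$. For each $j\ne0$, the middle visits and the carrier cover $t-D+jg+\{0,\dots,d\}$ exactly once. ∎

Modulo any prime dividing $P$, we have $g\equiv-d/\nu$ and $g'\equiv-1/3$. Hence slot (4) is congruent to $t+\xi$, where

$$\xi=i-D-\frac{jd}{\nu}-\frac\kappa3,\qquad |\xi|\le2d. \tag{5}$$

The rational number $\xi$ does not depend on $P$.

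### D. Layout of the Rows

*Tokens.* Create a *variable token* for each variable and a *constraint token* for each forbidden pair. Attach a constraint token to the earlier of its two variables in the line. Number the tokens $1,\dots,U$.

*Main rows.* Rows $1,\dots,k$ consist of one block per variable, in order. A block first contains two *home rows*, one even and one odd, for each token attached to its variable, including the variable token. It then contains a *chamber* of two adjacent rows for each value of the variable.

Insert *gate* rows so that every home row and every chamber has a gate on each side. Two successive gates are used where parity requires it. Blocks have constant size, so $k=\mathcal O(n)$.

The chambers *of* a variable token are those of its variable. The chambers *of* a constraint token are the two that represent its forbidden pair. The *range* $\mathcal J_u$ of token $u$ is its block together with the next block, if any. Put $D=\max_u|\mathcal J_u|$, which is constant, and $d=2D$.

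*Spare rows.* A *channel* is a pair $(u,y)$ with $y\in\mathcal J_u$. Give each channel a prime $\nu>2d$ so that distinct channels whose rows differ by at most $8d+1$ get different primes. Greedy coloring uses constantly many primes. Let $\Omega$ be three times their product.

Let $n_{\rm sp}=\mathcal O(k)$ be the sum of $|\mathcal E_\nu|$ over all channels. Choose a prime $q=\mathcal O(k)$ with

$$q>\Omega(k+8d+2),\qquad \gamma q/4\ge k+1+3n_{\rm sp}. \tag{6}$$

The *spare rows* of channel $(u,y)$ are the residues $y+2\xi \bmod q$, with $\xi$ given by (5) for $(j,\kappa,i)\in\mathcal E_\nu$.

**Lemma 2.** *The $n_{\rm sp}$ spare rows are distinct, pairwise nonadjacent, and lie in $[k+2,q-2]$.*

*Proof.* The rationals $y+2\xi$ lie in $[1-4d,k+4d]$ and have denominators dividing $\Omega$. By (6), a congruence violating the lemma would be an equality of rationals. It therefore suffices to show that none is an integer and that no two differ by $0$ or $\pm1$.

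The reduced denominator of $2\xi$ is divisible by $\nu$ and divides $3\nu$. This excludes integers and handles channels with different primes. Distinct channels with the same prime have rows at least $8d+2$ apart, so their numbers differ by at least $2$. Within one channel, an integer difference requires equal $j$ and equal $\kappa$. The difference is then nonzero and even. ∎

*Remaining rows.* Put $c=\lceil4/\gamma\rceil$. Every neighbor of a spare row is a gate. So is every non-spare row above $k$ that is divisible by $c+1$. All other non-spare rows above $k$ are *light*. By (6), at most $\gamma q/2$ rows, including row $0$, are not light.

A *zone* is a maximal run of non-gate rows in $[1,q-1]$. It is a chamber, one home row, one spare row, or at most $c$ light rows.

### E. Core Tasks

Choose distinct primes, all larger than $q(U+5)$, in the following order. Always take the smallest available ones.

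1. Choose $\tau_1,\tau_2$, and a prime $\pi_y$ for each non-gate row $y\ge1$. Put $\tau(u)=\tau_1$ for variable tokens and $\tau(u)=\tau_2$ for constraint tokens. Define
$$L_u=\tau(u)\prod_y\pi_y,$$
where $y$ runs over the rows of the chambers of $u$, its home rows, and the spare rows of its channels.
2. Let $\Lambda$ be the maximum of all $L_u$ and the $c$-th powers of the primes in Step 1. Put $\Delta=3\Lambda^2$. Choose $\pi_y>q\Delta$ for each gate $y$.
3. Put $\Theta_0=4\tau_1\tau_2\max_u\big(L_u\prod_{y\in\mathcal J_u}\pi_y\big)$ and $\Theta=(4r^2+1)U\Theta_0$. Choose $m_1,\dots,m_r>16\Theta+2$.

Each product has constantly many factors, and only $\mathcal O(n)$ primes are needed. Hence all these numbers are polynomial. Table I lists the core tasks.

**Table I. The core tasks**

| Name | Copies | Task |
|---|---|---|
| Wall | 1 | Rigid, gap $q$ |
| Guard $y$, for $1\le y<q$ | 1 if $y$ is light, otherwise $\pi_y-1$ | Rigid, gap $q\pi_y$ |
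| Probe $y$, for $1\le y\le q-2$ | 1 | Walker, stride $\pi_y\pi_{y+1}\tau_1\tau_2$ |
| Token $u$ | 1 | Walker, stride $L_u$ |
| Pusher of $Z_j$, and of $Z'_j$ | 1 each | Rigid, gap $q\pi_y\tau_2m_j$, where $y$ is the first row of that variable's chamber for value $0$ |

### F. Padding Tasks

We define the padding by reserving cells in an intended schedule. The reservations depend on an integer shift $S$, but the resulting task list will not.

*Wall and pushers.* The wall fills row $0$. A pusher occupies the cells of its row $y$ with $\pi_y\tau_2\mid f$ and with $f\equiv0\pmod{m_j}$ for $Z_j$, or $f\equiv S\pmod{m_j}$ for $Z'_j$.

*Home and work cells.* Token $u$ is intended to be present when

$$f\equiv u\pmod{\tau(u)},\qquad f\equiv0\pmod{L_u/\tau(u)}. \tag{7}$$

A cell $(y,f)$ is a *home cell* if $y$ is a home row of a token present in frame $f$. It is a *work cell* if all of the following hold:

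- $\pi_y\mid f$;
- some token $u$ with $y\in\mathcal J_u$ is present in frame $f$;
- it is neither a home cell nor a pusher cell.

Assign each work cell to channel $(u,y)$ for the smallest such $u$.

*Absorbers.* The work slots of channel $(u,y)$ have period $q\ell$. Here $\ell$ is the least common multiple of $\pi_y$, $\tau_2$, all $L_v$ with $y\in\mathcal J_v$, and the prime $m_j$ if row $y$ has a pusher. This number is polynomial and coprime to $3\nu$.

Choose a positive multiple $P\le3\nu q\ell$ of $q\ell$ satisfying (3). Add one absorber for each class modulo $P$ of the channel's work slots.

By (5), the fixed slots of these absorbers lie in the channel's spare rows. They are distinct, because each absorber uses one class modulo $P$ in each such row, and different absorbers use different classes.

For a spare row $y'$ of this channel, both $\pi_{y'}$ and $\tau(u)$ divide $L_u$, and hence $P$. By (5) and (7), all fixed absorber cells in row $y'$ therefore have the same frame residue modulo $\pi_{y'}$, and the same frame residue modulo $\tau(u)$. Call the first residue $o_{y'}$. Put $o_y=0$ for all non-spare rows.

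*Guards and probes.* The guards of a non-light row $y$ occupy all frame classes modulo $\pi_y$ except $o_y$. The guard of a light row occupies class $1$.

Probe $y$ alternates between rows $y$ and $y+1$, with frame residues $o_y$ modulo $\pi_y$ and $o_{y+1}$ modulo $\pi_{y+1}$. Choose its residues modulo $\tau_1$ and $\tau_2$ to avoid $0,\dots,U$, the residues of probe $y-1$, and the absorber residues just described in its two rows. The primes are large enough for this choice.

Guards now miss every other reserved cell. Probes miss each other, the pushers, the home and work cells, and the fixed absorber cells. Thus all reservations are disjoint.

*Filling.* Let $R$ be the number of light rows, and put

$$\zeta=\frac{\gamma q-(q-R)}{R}\in[\gamma/2,1].$$

In each row $y$, the reserved slots have a polynomial period $Q_y$. We take $Q_y$ divisible by $q$ times the denominator of $\zeta$. Add rigid tasks of gap $Q_y$ on unreserved classes until each non-light row is full and each light row has exactly a fraction $\zeta$ reserved. This is possible because a light row initially has a fraction at most $3/\pi_y\le\gamma/2$ reserved.

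The reserved slots now have density exactly $\gamma$.

The shift $S$ affects only the residues of pushers modulo $m_j$. In a pusher's row, no other condition defining the work cells involves $m_j$. By the CRT, the numbers of work classes and of unreserved classes do not depend on $S$. The task list can therefore be computed with $S=0$, by enumerating polynomially many classes in each row.

## V. Correctness of the Construction

A *placement* puts each token in one of its chambers. It is *legal* if no chamber contains both a variable token and a constraint token. A *move* relocates one token and leads from one legal placement to another.

In a legal placement, the variable tokens describe a solution. Indeed, if they occupied both chambers of a forbidden pair, its constraint token would have no available chamber.

**Proposition 1.** *If the core tasks have a valid schedule, then $\mathbf s$ and $\mathbf s'$ are connected.*

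*Proof.* See Appendix B. ∎

Proposition 1 assumes nothing about the positions of the tasks. In particular, it does not assume the reservations of Section IV-F.

**Proposition 2.** *If $\mathbf s$ and $\mathbf s'$ are connected, the core and padding tasks together have a valid schedule with load $\gamma$.*

*Proof.* See Appendix C. ∎

A valid schedule for all tasks restricts to one for the core tasks. The two propositions therefore prove Theorem 3.

## VI. Complexity Analysis

*Proof of Theorem 1.* Apply Theorem 3 with $\gamma=\Gamma_{\max}/2$ and use the weights (1).

For part 1, take $J_0=J_{\rm LB}$ and $N=G+2$ or $N=\infty$. By Theorem 2, $J^*\le J_0$ exactly when the words are connected. Since $I\ge n$, the gaps are polynomial in $I$.

For part 2, take $N=G+2$, $p_1=p_2=\mu_i=1-\varepsilon/(6NI)$, and $J_0=J_{\rm LB}+\varepsilon/2$. These numbers have polynomially many bits, and Theorem 2 applies again.

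Part 3 follows from part 1 and the membership proof in Appendix D. ∎

**Corollary 1.** *Suppose that at most one source is served per slot, that its AoI is then reset to one, and that all other AoI values increase by one. Deciding whether the minimum weighted sum average AoI is at most a given number is PSPACE-complete. This holds even if the weights are reciprocals of polynomially bounded integers.*

*Proof.* In a deterministic instance with $N=\infty$ and $\Gamma_{\max}=2$, the process $\psi$ has exactly these dynamics. We always have $\delta_i[t+1]\ge\psi_i[t]+1$. The choice $\beta[t]=\alpha[t-1]$ gives equality once source $i$ has been served. Thus the two optimal values differ by $\sum_iw_i$. ∎

A *succinct timetable* is a period of polynomially many bits, together with a polynomial-size circuit that computes $(\alpha[t],\beta[t])$ from $t$ modulo that period.

**Corollary 2.** *If every deterministic instance with finite $N$ and $\Gamma_{\max}=2$ has an optimal succinct timetable, then $\mathrm{PSPACE}=\Sigma_2^p$.*

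*Proof.* For connected words, an optimal timetable attains $J_{\rm LB}$. By (10) in Appendix A, its steady state has a delivery in every slot and only permitted gaps. Hence $\beta$ is a valid schedule. For disconnected words, no valid schedule exists.

Connectivity is therefore equivalent to the existence of a period and a circuit such that, for all $t$ and $i$, source $i$ occurs in $\beta$ at least once in $[t,t+b_i)$ and at most once in $[t,t+a_i)$. The gaps are polynomial, so this is a $\Sigma_2^p$ predicate. ∎

**Remark 1.** The separation $\varepsilon$ is exponentially small, and the polynomials in the reduction have large degree. The results do not exclude approximation algorithms or compact state-feedback policies. They also do not settle the complexity for a fixed link reliability below one.

## VII. Conclusion

We proved that exact AoI minimization in the multi-source relaying system of [1] is PSPACE-hard for every fixed positive rational budget. Unless $\mathrm P=\mathrm{PSPACE}$, no structural property of this CMDP yields a polynomial-time algorithm for its optimal value. The difficulty is already present with one error-free channel and linear costs, where the problem is PSPACE-complete. It remains open whether randomness makes the problem harder still, and whether hardness persists at a fixed link reliability below one.

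## Appendix

### A. Proof of Theorem 2

Fix a policy and a sample path. Call slot $t$ a *delivery* of source $i$ if the relay successfully sends $i$ and $\psi_i[t]<\delta_i[t]$. In every other slot, $\delta_i[t+1]=\min(\delta_i[t]+1,N)$.

If $i$ has deliveries in slots $t<t'$, the transmitter must send $i$ during $[t,t')$. Hence the numbers $n_T$ of deliveries and $K_T$ of transmissions in slots $1,\dots,T$ satisfy

$$2n_T\le K_T+I. \tag{8}$$

For each source, cut $\{1,\dots,T\}$ into segments, starting a new segment at each delivery. There are at most $n_T+I$ segments in total. Since $\delta_i[t+1]\ge2$ for $t\ge1$, the sum of $\delta_i[t+1]$ over a segment of length $\ell$ is at least

$$\sum_{j=1}^{\ell}\min(j+1,N)=\frac{a_i+b_i+3}{2}\,\ell-\frac{a_ib_i}2+E_i(\ell), \tag{9}$$

where this identity defines $E_i$.

For $\ell\le b_i+1$, we have $E_i(\ell)=(\ell-a_i)(\ell-b_i)/2$. Beyond that point, $E_i$ increases by at least $1/2$ per step, because $N\ge b_i+2$. Thus $E_i$ vanishes on $\{a_i,b_i\}$, and for all other lengths

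$$w_iE_i(\ell)\ge\frac{\max(1,\ell-b_i)}{2G^2}\ge\frac{\ell}{4G^3}.$$

Call a slot *bad* if, for some $i$, it lies in a segment whose length is outside $\{a_i,b_i\}$. If there are $B_T$ bad slots, then

$$\sum_{t=1}^T\sum_iw_i\delta_i[t+1]\ge T\sum_i\frac{a_i+b_i+3}{2a_ib_i}-\frac{n_T+I}2+\frac{B_T}{4G^3}. \tag{10}$$

Taking expectations and using (8) gives $\overline\delta\ge J_{\rm LB}$ for every feasible policy.

Suppose that $G^I+1$ consecutive slots are not bad. Record the position of each slot within the current segment of every source. Two slots $t<t'$ have the same vector of positions. Every source then has a delivery in $(t,t']$, and repeating the deliveries of this block gives a valid schedule. The gap across a repetition boundary equals the length of the segment containing $t$, which is permitted.

If no valid schedule exists, we therefore have $B_T\ge\lfloor T/(G^I+1)\rfloor$ on every sample path. Inequality (10) proves part 2.

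For part 1, let the transmitter follow the valid schedule and put $\beta[t]=\alpha[t-1]$. Then $\overline K=\Gamma_{\max}$. In the deterministic case, (9) is attained with $E_i=0$, apart from boundary segments. Hence $\overline\delta=J_{\rm LB}$.

In the random case, use the same timetable. The AoI of a source can exceed its deterministic value only if its latest scheduled update missed an arrival or failed on a link. This has probability at most $3\eta$. The bound follows from $\delta_i\le N$ and $w_i\le1$. ∎

### B. Proof of Proposition 1

*Step 1: Each row carries one prime.* Translate time so that the wall fills row $0$. Guards with different primes cannot share a row. There are $q-1$ primes and $q-1$ remaining rows, so each row contains all the guards of exactly one prime. All walkers obey (2).

Say that a walker *owns* a row if the row's prime divides its stride $L$. For a set $Y$ of rows, let $Q$ be the product of the primes of the rows in $Y$ that it does not own. We claim:

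> $(*)$ If the walker makes $2Q+1$ consecutive visits within $Y$, two consecutive ones are to rows that it owns.

Since $\gcd(L,2Q)=1$, the first $2Q$ frames of these visits cover all residues modulo $2Q$. By the CRT, one of them is an even frame $f$ such that each unowned even row of $Y$ is guarded at $f$, and each unowned odd row is guarded at $f+L$. The visits at $f$ and $f+L$ prove the claim.

*Step 2: The rows are in the intended order.* Apply $(*)$ to probe $y$, with $Y=[1,q-1]$. The rows carrying $\pi_y$ and $\pi_{y+1}$ must be adjacent. Hence the order is the intended one or its reverse. Replacing $t$ by $-t$ reverses it, so we may assume that row $y$ carries $\pi_y$.

Each non-light row $y$ has exactly one unguarded frame class modulo $\pi_y$. We say that the row *opens* in these frames. A pusher must lie in its intended row, since it would meet a guard in any other.

*Step 3: Calm frames give legal placements.* Call $f$ *calm* if no gate opens in $[f,f+\Delta)$. During this interval, each token stays in one zone and makes at least $3\Lambda$ visits. The product of the primes of a zone is at most $\Lambda$. By $(*)$, the token owns two adjacent rows there, so the zone is one of its chambers.

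Suppose that a variable token $u$ and a constraint token $v$ share the chamber $\{y,y+1\}$. This is their only common chamber, and their home and spare rows are private. Thus $\gcd(L_u,L_v)=\pi_y\pi_{y+1}$.

Both tokens use both rows, so their frames agree modulo this gcd. They are therefore present together within any $L_uL_v\le\Delta$ consecutive frames. The chamber has only one cell in such a frame, which is a contradiction. Hence each calm frame defines a legal placement.

*Step 4: Successive placements are joined by moves.* Let $f<f'$ be successive calm frames. If $f'=f+1$, the placements coincide.

Otherwise, list the gate openings in $[f+\Delta,f')$ in time order. Consecutive openings are at most $\Delta$ apart, since there is no calm frame between them. Any $q$ consecutive entries would repeat a gate within $q\Delta$ frames, whereas gate primes exceed $q\Delta$. So there are fewer than $q$ entries, and no gate opens twice. Consequently, the tokens that change chambers cross pairwise disjoint sets of gates.

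Relocate these tokens one at a time. Take those moving up in decreasing order of starting row, and then those moving down in increasing order of starting row.

An intermediate conflict would involve a token $u$ that has arrived in a chamber and a token $v$ that has yet to leave it. Token $v$ cannot leave by the gate through which $u$ entered. It therefore moves in the same direction and starts ahead of $u$, so it was relocated first. This contradiction shows that every intermediate placement is legal.

*Step 5: Both words occur.* Let $u_j$ be the token of $Z_j$, and let $y_j$ be the row of its pusher. Since $\tau_2\nmid L_{u_j}$, there is a frame $f_j\in[0,2\tau_2L_{u_j})$ in which $u_j$ is present, which has the parity of $y_j$, and which agrees with the pusher's frames modulo $\tau_2$. Note that $f_j<\Delta$.

By the CRT, choose $f$ such that:

- $f$ is divisible by $2$, by $\tau_2$, and by all token strides;
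- $f+f_j$ agrees with the frames of the pusher of $Z_j$ modulo $m_j$, for every $j$;
- every gate opens in frame $f-1$.

Then $f$ is calm. If $u_j$ were in its chamber for value $0$, it would occupy $(y_j,f+f_j)$. Row $y_j$ would thus be open in this frame. The frame would then agree with the pusher's frames modulo $\pi_{y_j}$, $\tau_2$, and $m_j$, causing a collision.

Hence all $Z_j$ are nonzero, and the placement spells $\mathbf s$. The same argument for $Z'_j$ gives a calm frame that spells $\mathbf s'$. By Step 4, these placements are joined by moves. Each move changes at most one letter of an $H$-word, so the words are connected. ∎

### C. Proof of Proposition 2

Use the reservations of Section IV-F, with $S$ chosen in Step 3. Tokens are present as in (7). In particular, two tokens of the same kind are never present together. A token *rests* by alternating between the two rows of its chamber.

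*Step 1: A move takes at most $\Theta_0$ frames.* Suppose that token $u$ must travel through consecutive rows $y_0,\dots,y_{h+1}$, from the exit row of one chamber to the entry row of another. These rows lie in $\mathcal J_u$ and include no home row of $u$.

Choose a frame $f$ satisfying (7) and the following conditions:

- $f\equiv y_0\pmod2$;
- $\pi_{y_j}\mid f+jL_u$ for $1\le j\le h$;
- modulo the member of $\{\tau_1,\tau_2\}$ other than $\tau(u)$, none of $f+L_u,\dots,f+hL_u$ lies in $\{0,\dots,U\}$.

The second condition follows from (7) when $\pi_{y_j}\mid L_u$, and is otherwise an independent congruence. The third excludes at most $h(U+1)$ residues, so it can be satisfied. By the CRT, the wait for such a frame and the journey together take at most $\Theta_0$ frames.

No other token and no pusher is present during the intermediate visits. These visits are therefore to work cells and cause no collision.

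*Step 2: Changing one variable takes at most $U$ moves.* Represent a solution by putting each constraint token in the first of its chambers that has no variable token.

To pass to a solution that differs in one variable, first move the constraint tokens out of the target chamber. Their other chambers are available because the new assignment is a solution. Then move the variable token. Finally, move constraint tokens into the vacated chamber where the representation requires it. Each token moves at most once.

*Step 3: Separating the two requirements.* Epoch $e\in\mathbb Z$ consists of the frames $[e\Theta,(e+1)\Theta)$. Let $F_e$ be the set of $j$ for which this epoch contains a frame congruent to $0$ modulo $m_j$. Define $F'_e$ in the same way, with $S$ in place of $0$.

Call $e$ *left-critical* if $F_{e-1}\cup F_e\cup F_{e+1}=\{1,\dots,r\}$. Define *right-critical* using $F'$.

If $e$ is left-critical and $e'$ is right-critical, then for every $j$,

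$$S\equiv(e'-e)\Theta+x_j\pmod{m_j}\quad\text{for some integer }|x_j|\le4\Theta .$$

With $|e-e'|\le M$, this allows at most $(2M+1)(8\Theta+1)^r<\prod_jm_j$ residues of $S$ modulo $\prod_jm_j$. Choose any other residue. Left-critical and right-critical epochs are then more than $M$ apart.

*Step 4: Scheduling the variables.* The variables $X$ can pass from $\mathsf A^n$ to $\mathsf B^n$ in at most $M$ changes, without a forbidden pair among themselves. First replace each $\mathsf A$ by its letter, from left to right. Then follow a shortest path from $\mathbf s$ to $\mathbf s'$. Finally replace the letters by $\mathsf B$, from left to right. Repeating entries if necessary, write this path as $X^{(0)},\dots,X^{(M)}$.

At each epoch boundary use $X^{(\min(M,\ell))}$, where $\ell$ is the number of whole epochs between that boundary and the nearest left-critical epoch. This requires at most one change per epoch. It gives $X=\mathsf A^n$ throughout left-critical epochs and $X=\mathsf B^n$ throughout right-critical epochs.

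For $F\subseteq\{1,\dots,r\}$, define

$$Z_j(F)=\begin{cases}0,&j\notin F,\\ 2,&\{1,\dots,j\}\subseteq F,\\ 1,&\text{otherwise.}\end{cases}$$

Adding an element $j$ to $F$ takes at most $r$ changes. If $\{1,\dots,j-1\}\not\subseteq F$, set $Z_j=1$. Otherwise, set the coordinates that must become $2$ in decreasing order of index. These changes create no forbidden pair among the $Z$ variables, and $Z_r=2$ occurs only if the enlarged set is full. Removing an element reverses this procedure.

During epoch $e$, pass from $Z(F_{e-1}\cup F_e)$ down to $Z(F_e)$ and then up to $Z(F_e\cup F_{e+1})$. Treat $Z'$ likewise. The value $Z_r=2$ occurs only in left-critical epochs, and $Z'_r=2$ only in right-critical epochs. Thus every assignment is a solution.

There are at most $4r^2+1$ changes per epoch, and they fit by Steps 1 and 2. Moreover, $Z_j\ne0$ throughout any epoch in which its pusher appears, and likewise for $Z'_j$. Constraint tokens never meet pushers, because their residues modulo $\tau_2$ differ. Hence all token visits are to distinct work cells.

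*Step 5: Filling the reserved cells.* Each work cell has its own carrier visit, whose displacement is free by Lemma 1. If no token uses the cell, leave the carrier there. If token $u$ uses it, send the carrier to the home cell of $u$ in the same frame. This displacement is at most $D$ slots.

Each present token uses exactly one work cell and has exactly one home cell in that frame. Every work cell and home cell is therefore occupied exactly once. All other reserved cells are occupied as specified in Section IV-F. The schedule is valid and has load $\gamma$. ∎

### D. Membership in PSPACE

First let $N<\infty$. A deterministic instance is a directed graph whose states have polynomial-length descriptions. Each edge has an AoI cost and a transmission count.

Every walk decomposes into simple cycles and a remainder of bounded length. Hence every limit point of the two expected time averages lies in the convex hull of the cycle averages.

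Conversely, the state after $N$ slots depends only on the actions in those slots, so every cycle can be entered from every state. Time sharing in blocks of linearly increasing length attains every point of the convex hull.

This hull is a polygon, so an optimum under one linear constraint combines at most two cycles. A nondeterministic machine can guess these cycles edge by edge, keep their lengths and costs in binary, and check the budget and the threshold. It uses polynomial space, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$ [15].

Now let $N=\infty$ and $\Gamma_{\max}=2$. Immediate forwarding reduces the problem to one hop, as in the proof of Corollary 1. Bounded gaps for this problem go back to [10]; we give a short argument.

Consider an optimal finite-horizon schedule, and suppose that source $i$ has a gap

$$\ell>2I+2+I^2w_{\max}/w_{\min}.$$

Among $2I+1$ consecutive slots inside this gap, either one is idle or another source is served three times. Give the idle slot, or the middle one of three consecutive such services, to source $i$. This saves at least $w_i(\ell-1)$ and costs at most $w_{\max}I^2$, contradicting optimality. The same argument applies to the initial and final segments.

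Thus optimal finite-horizon schedules stay in a finite set of states with polynomial-length descriptions. The optimal long-run value is the minimum cycle average on this set. Guessing one cycle again gives a polynomial-space algorithm. ∎
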